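# Quantile fused LASSO over ordered strikes never fits a spline

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantile fused LASSO gives each strike its own vector of basis coefficients and penalizes the Euclidean norms of consecutive differences. With a polynomial basis it looks like a spline estimator with free knots. We show that, for any data and any tuning, adjacent fitted pieces never meet at a changepoint. The estimated coefficients converge to a shortest path through a family of hyperplanes. This path has no jumps, and it is unique for continuously differentiable price functions. For every Lipschitz price function outside the span of the basis, the best achievable error is exactly of order $n^{-1/3}$, whatever the degree. The pointwise limit is Chernoff's distribution, scaled by the slope error of the shortest path. In option pricing, the fitted prices can contain butterfly arbitrage even when monotonicity and convexity are imposed at every strike.

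## 1. Introduction

Maciak [1, Section 3] estimates the option price function for a fixed maturity by expanding it in a polynomial or spline basis whose coefficients may change from one strike to the next. A group fused penalty is meant to keep these changes rare. A price function is continuous, so its changepoints must be knots, at which the two adjacent pieces meet. We ask whether the method can find a knot and, if it cannot, what it estimates instead.

The changepoint theory for this penalty does not settle the question. Qian and Su [2] and Ciuperca and Maciak [3] require well-conditioned Gram matrices on short stretches of observations, which fails for a smooth basis at ordered strikes. Much more is known when the basis consists of the constant alone. For least squares, Mammen and van de Geer [4] obtained the rate $n^{-1/3}$ and a Chernoff limit at points of strict monotonicity. Recent work gives an exact formula for the quantile version [5] and limit laws on flat stretches [6].

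In signal processing the same construction, with quadratic loss, is used for denoising and segmentation and is known as over-parameterized total variation [7, 8]. Poor recovery of the coefficients was reported in [9]. Giryes, Elad and Bruckstein [10] noted the absence of guarantees and turned to nonconvex methods. We are not aware of a general theorem explaining this failure, or of any limit theory for the coefficients.

Our results cover every basis of the polynomials of any degree, and also the usual truncated power bases on raw strikes. A finite-sample inequality rules out knots. It leads to the limit of the coefficients, to a lower bound that holds for each fixed price function and all tuning parameters at once, and to the pointwise limit law.

Section 2 gives the finite-sample result and Section 3 studies shortest paths. Section 4 contains the asymptotic theory, which Section 5 applies to call options. The longer proofs are in the appendices.

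## 2. Quantile fused LASSO along the strikes

Let $Y_1,\dots,Y_n$ be observed at strikes $0\le x_1<\dots<x_n\le1$. Any compact domain can be mapped onto $[0,1]$, carrying the basis along. Write $|\cdot|$ for the Euclidean norm and $\rho_\tau(u)=u(\tau-\mathbb I\{u<0\})$, with $0<\tau<1$. For a basis $\varphi:[0,1]\to\mathbb R^p$ and $\lambda>0$, the estimator $\hat\beta=(\hat\beta_1,\dots,\hat\beta_n)$ is any minimizer of

$$
Q(\beta)=\sum_{i=1}^n\rho_\tau\big(Y_i-\varphi(x_i)^\top\beta_i\big)+n\lambda\,\ell(\beta),\qquad \ell(\beta)=\sum_{j=2}^n|\beta_j-\beta_{j-1}|. \tag{1}
$$

Put $\hat f_i=\varphi(x_i)^\top\hat\beta_i$ and $\hat\theta_j=\hat\beta_j-\hat\beta_{j-1}$. The index $j$ is a *changepoint* if $\hat\theta_j\ne0$. The following is assumed throughout.

**(A1)** The coordinates of $\varphi$ are continuously differentiable and linearly independent. Their span $\mathcal V$ contains the constants, so that $e^\top\varphi\equiv1$ for some $e\in\mathbb R^p$. In addition, at least one of the following holds:

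- (a) $\mathcal V$ is the space of polynomials of degree at most $p-1$;
- (b) the spherical curve $\gamma=\varphi/|\varphi|$ has length $L<\pi$.

Call $u_1,\dots,u_{n+1}\in\mathbb R^p$ a *certificate* if $|u_j|\le1$, $u_1=u_{n+1}=0$, and $u_i-u_{i+1}=a_i\varphi(x_i)$ for some scalars $a_i$. Summation by parts gives, for every sequence $\beta$,

$$
\sum_{j=2}^n u_j^\top(\beta_j-\beta_{j-1})=\sum_{i=1}^n a_i\,\varphi(x_i)^\top\beta_i. \tag{2}
$$

**Lemma 1.**

(a) If $\beta$ minimizes $\ell$ among sequences with the same fitted values, there is a certificate with $u_j=(\beta_j-\beta_{j-1})/|\beta_j-\beta_{j-1}|$ whenever $\beta_j\neq\beta_{j-1}$.

(b) For a minimizer of (1), such a certificate exists with $a_i=\psi_i/(n\lambda)$ and $\psi_i\in[\tau-1,\tau]$. Here $\psi_i=\tau$ if $Y_i>\hat f_i$, and $\psi_i=\tau-1$ if $Y_i<\hat f_i$.

These are the Karush–Kuhn–Tucker conditions of the two convex problems, with $u_j$ a subgradient of the $j$-th norm. The key fact is the next lemma, proved in Appendix A.

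**Lemma 2.** There is $\alpha<1$, depending only on $\varphi$, such that every certificate for every set of strikes satisfies

$$
\operatorname{dist}\big(u_j,\mathbb R\varphi(\xi)\big)\le\alpha\qquad\text{for } 2\le j\le n,\quad \xi\in[x_{j-1},x_j].
$$

Under (A1)(b) one can take $\alpha=\sin(L/2)$.

At a changepoint, $u_j$ is the unit vector in the direction of $\hat\theta_j$. With $\kappa=\sqrt{1-\alpha^2}$, the two lemmas therefore give the following.

**Theorem 1.** For all strikes, all data, all $\lambda>0$ and every minimizer of (1),

$$
|\varphi(\xi)^\top\hat\theta_j|\ \ge\ \kappa\,|\varphi(\xi)|\,|\hat\theta_j|\qquad\text{for all }\xi\in[x_{j-1},x_j].
$$

The left side is the gap between two adjacent fitted pieces. Every change of coefficients is thus a discontinuity of comparable size. By Lemma 1(a), the theorem holds for any loss that depends only on the fitted values.

For polynomials, a short argument shows the mechanism. Suppose the pieces meet at $\xi\in(x_{j-1},x_j)$, and write $\varphi(x)^\top\hat\theta_j=(x-\xi)\varphi(x)^\top r$. Adding $t\{r-\hat\theta_j/(x_i-\xi)\}$ to each $\hat\beta_i$ preserves all fitted values. It adds $tc_i\hat\theta_j$ to the $i$-th increment, where $c_i=(x_{i-1}-\xi)^{-1}-(x_i-\xi)^{-1}$ is negative only for $i=j$. For small $t>0$, the change in $\ell$ is at most

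$$
t|\hat\theta_j|\sum_{i=2}^n c_i=-t|\hat\theta_j|\Big(\frac1{\xi-x_1}+\frac1{x_n-\xi}\Big)<0 .
$$

This argument works for every norm, so reweighting the coefficients cannot remove the obstruction.

As an illustration, the simulation in [3, Section 5] uses $\varphi(x)=(1,x)^\top$ on $[0,1]$, for which $\kappa=\cos(\pi/8)>0.92$. Its three true changes all have $|\varphi^\top\theta|/(|\varphi||\theta|)<0.14$. None of them can be returned by (1) as a single change.

## 3. Shortest coefficient paths

Let $f$ be a Lipschitz function with $f\notin\mathcal V$. A *representation* of $f$ is a possibly discontinuous path $\beta:[0,1]\to\mathbb R^p$ of finite length (total variation) $\ell(\beta)$, with $\varphi(x)^\top\beta(x)=f(x)$ for all $x$. Let $\ell^*$ be the infimum of these lengths, and let $\mathcal S$ be the set of representations attaining it. The *slope error* of a representation is

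$$
\mu_\beta=f'-\varphi'^\top\beta .
$$

It is the true slope minus the slope of the local piece.

**Theorem 2.**

(a) The set $\mathcal S$ is nonempty, $\ell^*>0$, and every representation satisfies
$$\ell^*\le\alpha\,\ell(\beta)+|e|\int_0^1|\mu_\beta| .$$

(b) Every $\beta\in\mathcal S$ is Lipschitz, with $(1-\alpha)|\beta'|\le|e|\,|\mu_\beta|$ almost everywhere.

(c) Under (A1)(a), if $f$ is continuously differentiable, then $\mathcal S$ consists of a single path $\beta^\circ$.

Suppose the changepoint model holds exactly, so that $f$ has a piecewise constant representation $\beta^*$. Then $\mu_{\beta^*}=0$, and (a) gives $\ell^*\le\alpha\,\ell(\beta^*)$. The penalty prefers another path by a fixed factor. Part (a) also shows that every shortest path has the wrong slope on a set of positive measure.

Part (c) is analogous to Jackson's theorem [11] on the uniqueness of best polynomial $L_1$ approximations to a continuous function.

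## 4. Asymptotic theory for a fixed maturity

**Assumptions:**

**(A2)** We have $x_i=i/n$ and $Y_i=f(x_i)+\varepsilon_i$, where $f$ is a fixed Lipschitz function outside $\mathcal V$. The errors are independent with a common distribution function $F$. It is continuously differentiable near zero, with $F(0)=\tau$ and $F'(0)>0$.

**(A3)** The tuning parameter $\lambda=\lambda_n$ satisfies $\lambda_n\to0$ and $n^{2/3}\lambda_n\to\infty$.

No moments are required. Write $\|g\|_n^2=n^{-1}\sum_i g_i^2$, identifying a function with its values at the strikes.

**Theorem 3.** Under (A1) and (A2), there are constants $c,C,M>0$ such that, with probability tending to one:

(a) $\|\hat f-f\|_n\ge c\,n^{-1/3}$ simultaneously for all $\lambda>0$ and all minimizers;

(b) $\|\hat f-f\|_n\le C\,n^{-1/3}$ for $\lambda=Mn^{-2/3}$.

The lower bound covers tuning chosen from the data, even with knowledge of $f$. It applies to analytic functions and to splines with a single knot. For comparison, quantile trend filtering with quadratic pieces attains the squared rate $n^{-6/7}$ for smooth $f$, up to a logarithm and in a Huber-type loss [12]. With quadratic pieces, (1) stays at $n^{-2/3}$.

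**Theorem 4.** Under (A1)–(A3):

(a) $\inf_{\beta\in\mathcal S}\max_i|\hat\beta_i-\beta(x_i)|\to0$ and $\max_j|\hat\theta_j|\to0$ in probability, while the number of changepoints tends to infinity in probability;

(b) with probability tending to one, the sequence $\hat f_1,\dots,\hat f_n$ is not convex.

In particular, $\hat\beta$ is inconsistent for a piecewise constant $\beta^*$ whose pieces join continuously. No true knot survives thresholding of $|\hat\theta_j|$ at a fixed positive level.

Let $W$ be a standard two-sided Brownian motion, and let $\mathbb Z=\operatorname{argmin}_t\{W(t)+t^2\}$. Its law is Chernoff's distribution, which is continuous and symmetric.

**Theorem 5.** Assume (A1)–(A3) and $\lambda_n\ge n^{-2/3}\log n$. Let $f$ be continuously differentiable and suppose that $\mathcal S=\{\beta^\circ\}$, which is automatic for a polynomial basis. If $x_0\in(0,1)$ and $\mu_0=\mu_{\beta^\circ}(x_0)\ne0$, then

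$$
n^{1/3}\big(\hat f_{\lceil nx_0\rceil}-f(x_0)\big)\ \xrightarrow{d}\ \left(\frac{4\tau(1-\tau)\,|\mu_0|}{F'(0)^2}\right)^{1/3}\mathbb Z .
$$

By Theorem 2(a), such points $x_0$ form a nonempty open set. For $p=1$ we have $\mu_0=f'(x_0)$, the slope that appears in [4]. A richer basis changes this constant, but neither the rate nor the form of the limit.

## 5. Application to call option pricing

We now work on the original strike domain $[a,b]$, with $a>0$.

**Spline bases.** Consider the basis $1,x,\dots,x^d,(x-t_1)_+^d,\dots,(x-t_m)_+^d$, with $d\ge2$ and distinct inner knots. The curve $\varphi(x)/x^d$ stays outside the open unit ball, so it is at least as long as $\gamma$. Each of its last $m$ coordinates has derivative between $0$ and $1/(2x)$. Hence

$$
L\le\sum_{k=1}^d a^{-k}+\frac{\sqrt m}{2}\log\frac ba .
$$

If $a\ge100$ and $b\le2a$, then (A1)(b) holds for every such degree and up to 80 knots.

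**An explicit limit.** Let $\varphi(x)=(1,x)^\top$, and let $f$ be convex and continuously differentiable. Put $z=\tan\{(\arctan a+\arctan b)/2\}$, and let $T=\varphi^\top\beta_z$ be the tangent to $f$ at $z$. Then

$$
\beta^\circ(x)=\beta_z+\frac{f(x)-T(x)}{1+xy}\,\varphi(y),\qquad y=\begin{cases}a,&x\le z,\\ b,&x>z.\end{cases} \tag{3}
$$

Indeed, this path represents $f$. The scalar factor is nonnegative, quasiconvex and zero at $z$, so it is monotone on each side of $z$. The length is therefore

$$
\frac{(f-T)(a)}{|\varphi(a)|}+\frac{(f-T)(b)}{|\varphi(b)|}.
$$

Any representation has length at least $\gamma(a)^\top\{\beta(a)-\beta(z)\}+\gamma(b)^\top\{\beta(b)-\beta(z)\}$. This equals the same number, because $\gamma(a)+\gamma(b)$ is parallel to $\varphi(z)$, which is orthogonal to $\beta(z)-\beta_z$.

To the left of $z$, the slope coefficient in (3) is nonincreasing, although $f'$ is nondecreasing. A state price density read from the limiting slopes has the wrong sign there.

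**Shape constraints.** In [1], problem (1) is solved subject to $\varphi'(x_i)^\top\beta_i\le0$ and $\varphi''(x_i)^\top\beta_i\ge0$. Take a polynomial basis and a continuously differentiable $f$. Suppose that $\varphi'^\top\beta^\circ<0$ on $[a,b]$ and, if $p\ge3$, that $\varphi''^\top\beta^\circ>0$.

Under (A2) and (A3), Theorem 4(a) shows that all unconstrained minimizers are feasible with probability tending to one. The two problems then have the same solutions. By Theorem 4(b), *the constrained fit assigns a negative price to some butterfly spread with probability tending to one.* Here are two cases in which the hypothesis holds.

- For $p\ge3$, take $f=P+\epsilon(x-\xi)_+^{p-1}$, with $\xi\in(a,b)$, $P\in\mathcal V$, $P'<0<P''$ and $\epsilon>0$ small. By homogeneity, $\beta^\circ$ is within $O(\epsilon)$ of the coefficient vector of $P$. Here $f$ is decreasing and convex, and the changepoint model is exact.
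- For $p=2$, formula (3) has negative slope whenever $-1\le f'\le0$ and $|f'(z)|\ge1-a/z$. For strikes in $[150,250]$ we have $z\approx187.5$, and $f'(z)\le-0.21$ suffices.

## 6. Conclusion

Fusing basis coefficients along ordered strikes produces many short pieces, with incorrect slopes, separated by small jumps. This explains the inconsistent coefficients, the cube-root rate and the loss of convexity. Constraints on the derivatives of the individual pieces do not control the jumps between them.

Theorems 1 and 3 concern the unconstrained problem and cover every $\lambda$. Theorems 4 and 5 do not cover the smaller value $\lambda_n=n^{-1}(\log n)^{5/2}$ used in [1], and we have not treated active shape constraints. The panel estimator of [1, Section 4] fuses over dates and uses one coefficient vector for all strikes, so the obstruction found here does not apply to it.

## Appendix A. Proof of Lemma 2

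In all appendices, $c$ and $C$ denote positive constants that may change from line to line. In this one they depend only on $\varphi$.

Given a certificate, let $U=u_k$ on $(x_{k-1},x_k)$ and $U=0$ outside $[x_1,x_n]$. By (2),

$$
\int U^\top P'=0\quad\text{for every Lipschitz path } P \text{ with }\varphi^\top P\equiv0. \tag{4}
$$

**Case (a).** Regard $\varphi$ as defined on $\mathbb R$. Let $v$ be a unit vector orthogonal to $\varphi(\xi)$, and suppose that $1-v^\top u_j\le s^2$ with $0<s\le1$. It suffices to show that $s\ge c$.

Write $q(x)=\varphi(x)^\top v=(x-\xi)\varphi(x)^\top r$, where $|r|\le C$. Put $D=v-U$ and $G=v^\top D$. Since $|U|\le1$, we have $G\ge|D|^2/2$.

Let $J=[\xi-s,\xi+s]$, and let $m$ be the larger of $|v-u_j|$ and $\operatorname{ess\,sup}_J|D|$. For almost every $x\in J$, we have $U(x)-u_j=\pm\sum a_i\varphi(x_i)$, where the sum runs over consecutive strikes between $\xi$ and $x$. The partial sums of these $a_i$ have the form $\pm e^\top(u_j-u_l)$, so they are bounded by $2|e|m$.

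The supremum of $|q|$ and the variation of $q$ on $J$ are at most $Cs$. Summation by parts thus gives $G\le s^2+Csm$ on $J$. Hence $m^2\le2s^2+Csm$, and

$$
|D|\le Cs,\qquad G\le Cs^2\qquad\text{on }J.
$$

Now define

$$
\omega(x)=\frac{x-\xi}{\max\{s^2,(x-\xi)^2\}},\qquad g(x)=\varphi(x)^\top r\,\Big(1-\frac{(x-\xi)^2}{s^2}\Big)_+,\qquad P=r-\omega v-ge .
$$

Then $\varphi^\top P\equiv0$ and $|g'|\le C/s$. Also $\int_{\mathbb R}P'=0$, since $P\to r$ at $\pm\infty$. By (4), $\int_{\mathbb R}D^\top P'=0$, which reads

$$
\int_{\mathbb R\setminus J}\frac{G(x)}{(x-\xi)^2}\,dx=\int_J\Big(\frac G{s^2}+g'\,e^\top D\Big)\le Cs .
$$

We have $G\ge0$ everywhere and $G=1$ for $|x-\xi|>1$. The left side is therefore at least $2$, and $s\ge2/C$.

**Case (b).** For $x\in[x_{k-1},x_k]$, let $\vartheta(x)=\arcsin\operatorname{dist}(u_k,\mathbb R\gamma(x))$. The two definitions at a strike agree, because $u_k-u_{k+1}$ is parallel to $\gamma(x_k)$. For the same reason, $\vartheta(x_1)=\vartheta(x_n)=0$.

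Between strikes, $\vartheta=\arcsin(|u_k|\sin\phi)$, where $\phi\in[0,\pi/2]$ is the angle between the lines through $u_k$ and $\gamma(x)$. This is a 1-Lipschitz function of $\phi$. Hence $\vartheta$ is 1-Lipschitz in the arc length of $\gamma$, and $\vartheta\le L/2$. ∎

## Appendix B. Proof of Theorem 2

For a sequence $\beta$ on the grid $x_i=i/n$, put

$$
\Delta_i=\varphi(x_i)^\top\beta_i-f(x_i),\qquad V(\Delta)=\max_i|\Delta_i|+\sum_{i\ge2}|\Delta_i-\Delta_{i-1}| .
$$

We have $\|\varphi^\top\beta_1\|_n\le C\{1+\ell(\beta)\}+\|\Delta\|_n$, and the Gram matrix of $\varphi$ on the whole grid has a positive definite limit. So, for large $n$,

$$
\max_i|\beta_i|+V(\Delta)\le C\{1+\ell(\beta)+\|\Delta\|_n\}. \tag{5}
$$

We identify a sequence with the step path equal to $\beta_i$ on $((i-1)/n,i/n]$ and to $\beta_1$ at $0$.

**Lemma 3.** Let $\beta^n$ be sequences with bounded lengths and $\|\Delta\|_n\to0$. Then a subsequence converges, outside a countable set, to a representation $\beta$ with $\ell(\beta)\le\liminf\ell(\beta^n)$. If $\beta$ is continuous and $\ell(\beta^n)\to\ell(\beta)$, the convergence is uniform.

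*Proof.* By (5) and Helly's theorem, there is a pointwise subsequential limit satisfying the length bound. It obeys $\varphi^\top\beta=f$ almost everywhere. Replacing its values by right limits, and by the left limit at $1$, gives a representation that is no longer.

If the convergence in the last claim were not uniform, there would be $t_n\to t$ with $|\beta^n(t_n)-\beta(t)|\ge c$ along a subsequence. Inserting $t_n$ into a sufficiently fine fixed partition made of convergence points would give $\ell(\beta^n)\ge\ell(\beta)+c/4$ eventually, a contradiction. ∎

**Part (a).** The path $fe$ is a representation, so $\ell^*<\infty$. Take a shortest sequence with $\Delta=0$, with length $\ell_n\le\ell^*$ and certificate $(u_j)$. Lemma 3 shows that $\ell_n\to\ell^*$ and $\mathcal S\ne\emptyset$. Since $f\notin\mathcal V$, we get $\ell^*>0$.

Let $\beta$ be any representation, and put $\theta_j=\beta(x_j)-\beta(x_{j-1})$. By (2), $\sum_ju_j^\top\theta_j=\ell_n$. Lemma 2 and $|\varphi|\ge1/|e|$ give

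$$
u_j^\top\theta_j\le\alpha|\theta_j|+|e|\,|\varphi(x_j)^\top\theta_j|\le\alpha|\theta_j|+|e|\int_{x_{j-1}}^{x_j}\big|f'(x)-\varphi'(x)^\top\beta(x_{j-1})\big|\,dx. \tag{6}
$$

Sum over $j$ and use bounded convergence.

**Part (b).** Let $\beta\in\mathcal S$ and $x<y$. Repeat the construction with $x$ and $y$ added to the grid; still $\ell_n\to\ell^*$. The nonnegative numbers $|\theta_j|-u_j^\top\theta_j$ have sum at most $\ell^*-\ell_n\to0$. Summing (6) between $x$ and $y$ gives, in the limit,

$$
(1-\alpha)|\beta(y)-\beta(x)|\le|e|\int_x^y|\mu_\beta| .
$$

By (5), $\mu_\beta$ is bounded uniformly over $\mathcal S$. Thus the shortest paths have a common Lipschitz constant.

**Part (c).** Let $U$ be a weak-star limit point of the step functions of the certificates above. Then $|U|\le1$ and (4) holds on $[0,1]$. For each $\beta\in\mathcal S$ we have $\int U^\top\beta'=\ell^*=\int|\beta'|$. Consequently, almost everywhere,

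$$
\beta'=|\beta'|\,U,\qquad \mu_\beta=\varphi^\top\beta'=|\beta'|\,\varphi^\top U .
$$

Take $\beta,\tilde\beta\in\mathcal S$ and define

$$
D=\beta-\tilde\beta,\qquad \nu=|\beta'|-|\tilde\beta'|,\qquad N(t)=\int_0^t\nu,\qquad \delta=\varphi'^\top D .
$$

Then $D'=\nu U$ and $N(0)=N(1)=0$. The function $\delta$ is Lipschitz and equals $-\nu\varphi^\top U$ almost everywhere. Where $\nu\ne0$, we have $|U|=1$, and part (b) gives $|\varphi^\top U|\ge c$. Hence $|\nu|\le C|\delta|$.

The function $|\mu_\beta|-|\mu_{\tilde\beta}|$ is continuous because $f'$ is. It equals $\nu|\varphi^\top U|$ almost everywhere, so its absolute value is $|\delta|$ everywhere. Therefore $\nu$ has a constant sign $s_I$ on each component $I$ of $\{t\in(0,1):\delta(t)\ne0\}$, and it vanishes almost everywhere outside these components.

Let $t\in(0,1)$ with $\delta(t)=0$. The polynomial $x\mapsto\varphi(x)^\top D(t)$ vanishes at $t$, so it equals $(x-t)\varphi(x)^\top r$ for some $r$. The path

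$$
P(x)=r+\frac{D(x)-D(t)}{x-t}
$$

satisfies $\varphi^\top P\equiv0$. It is Lipschitz because $|D'(x)|\le C|x-t|$. With $H(x,y)=1-U(x)^\top U(y)\in[0,2]$, differentiation gives

$$
U(x)^\top P'(x)=\frac d{dx}\,\frac{N(x)-N(t)}{x-t}+\frac1{(x-t)^2}\int_t^x\nu(y)H(x,y)\,dy .
$$

Integrating over $[0,1]$ and using (4), we obtain

$$
N(t)=\iint_{[0,1]^2}\nu(y)H(x,y)K_{xy}(t)\,dx\,dy, \tag{7}
$$

where

$$
K_{xy}(t)=\frac{t(1-t)}{(x-t)^2}\big(\mathbb I\{t<y<x\}-\mathbb I\{x<y<t\}\big).
$$

Identity (7) is trivial for $t=0$ and $t=1$, so it holds at both ends of every component.

The function $K_{xy}$ vanishes at $0$ and $1$, and it is nondecreasing on $[0,y)$ and on $(y,1]$. Write $K_{xy}[I]$ for its increment over $I$. If $y$ lies in the component $I_y=(a,b)$, then

$$
K_{xy}[I]\ge0\ \text{ for } I\ne I_y,\qquad \sum_{I\ne I_y}K_{xy}[I]\le-K_{xy}[I_y].
$$

Moreover, $\int_0^1|K_{xy}[I_y]|\,dx\le a/(y-a)+(1-b)/(b-y)$. We also have $|\nu(y)|\le C(y-a)$ if $a>0$, and $|\nu(y)|\le C(b-y)$ if $b<1$. These bounds justify Fubini's theorem. Summing the increments of (7) with signs $s_I$ gives

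$$
\int_0^1|\nu|=\iint|\nu(y)|\,H(x,y)\Big(K_{xy}[I_y]+\sum_{I\ne I_y}s_{I_y}s_IK_{xy}[I]\Big)dx\,dy\le0 .
$$

So $D$ is constant. Since $\varphi^\top D\equiv0$, linear independence gives $D=0$. ∎

## Appendix C. Proof of Theorem 3

Put $\Lambda=n\lambda$, $\hat\Delta_i=\hat f_i-f(x_i)$ and $\zeta_i=\tau-\mathbb I\{\varepsilon_i<0\}$. Let $\bar\beta$ be a fixed shortest path sampled on the grid. It has $\Delta=0$ and $\ell(\bar\beta)\le\ell^*$.

**Lemma 4.** Let $Z_n(\Delta)$ be either $\sum_i\zeta_i\Delta_i$ or the centered version of $\sum_i\{\rho_\tau(\varepsilon_i-\Delta_i)-\rho_\tau(\varepsilon_i)\}$. For each $V_0$ there is $C$ with the following property. If $r_n\to0$, then with probability tending to one,

$$
|Z_n(\Delta)|\le C\sqrt{n\|\Delta\|_n}\qquad\text{whenever } V(\Delta)\le V_0 \text{ and } \|\Delta\|_n\le r_n .
$$

*Proof.* The logarithm of the $\epsilon$-covering number of $\{V\le V_0\}$ in $\|\cdot\|_n$ is at most $C/\epsilon$ [13, Theorem 2.7.5]. Symmetrization, contraction and Dudley's bound show that the supremum of $|Z_n|$ over $V\le V_0$, $\|\Delta\|_n\le r$ has mean at most $C\sqrt{nr}$.

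The functional Hoeffding inequality [14, Theorem 3.26] states that a supremum of sums of independent variables exceeds its mean by $x$ with probability at most $\exp\{-x^2/(4B)\}$, where $B$ bounds each sum of squared ranges. Here the $i$-th summand has range at most $|\Delta_i|$, so $B=nr^2$. Taking $x=\sqrt{nr}$ gives the probability $\exp\{-1/(4r)\}$. Sum over $r=2^{-k}r_n$, $k\ge0$. ∎

**Upper bound.** Let $\lambda\to0$ and $0<\eta\le1$. Consider the convex set

$$
\mathcal K=\{\beta:\ \ell(\beta)\le\ell^*+\eta,\ \|\Delta\|_n\le A\sqrt\lambda\}.
$$

For large $n$, (5) gives $V(\Delta)\le V_0$ on $\mathcal K$, with $V_0$ independent of $A$ and $\eta$. For $|t|\le V_0$,

$$
\mathbb E\{\rho_\tau(\varepsilon_1-t)-\rho_\tau(\varepsilon_1)\}=\int_0^t(F-\tau)\ge c_0t^2 .
$$

Choose $A$ with $c_0A^2=\ell^*+1$. By Lemma 4, with probability tending to one, all $\beta\in\mathcal K$ satisfy

$$
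\frac{Q(\beta)-Q(\bar\beta)}{n\lambda}\ge\Big\{\frac{c_0\|\Delta\|_n^2}\lambda+\ell(\beta)-\ell^*\Big\}-C(n^{2/3}\lambda)^{-3/4}.
$$

On the boundary of $\mathcal K$, the expression in braces is at least $\eta$. By convexity, there is $M(\eta)$ such that

$$
n^{2/3}\lambda\ge M(\eta)\ \Longrightarrow\ \text{all minimizers lie in }\mathcal K\text{ with probability tending to one.} \tag{8}
$$

Taking $\eta=1$ proves (b).

**Two consequences of Lemma 1.** Multiplying by $e^\top$ shows that

$$
\Big|\sum_{i\in I}\psi_i\Big|\le2|e|\Lambda\qquad\text{for every interval of indices } I. \tag{9}
$$

For a changepoint $j$, let $w_j(x)=u_j^\top\varphi(x)/u_j^\top\varphi(x_j)$. Then $w_j(x_j)=1$, and by Theorem 1 the function $w_j$ has a Lipschitz constant $C_0$ depending only on $\varphi$. Use the convention $\sum_{j\le i<l}=-\sum_{l\le i<j}$ for $l<j$. Then, for every $l$,

$$
\sum_{j\le i<l}\psi_i\,w_j(x_i)=\Lambda\,\frac{1-u_j^\top u_l}{u_j^\top\varphi(x_j)} . \tag{10}
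$$

Call $j$ *upward* if $u_j^\top\varphi(x_j)>0$ and *downward* otherwise. The right side of (10) is nonnegative in the first case and nonpositive in the second.

**Lower bound, step 1: windows.** For an integer $k$, cut the indices into $\lfloor n/(3k^2)\rfloor$ consecutive windows, each made of three blocks of $k^2$ indices. Put $\zeta_i^k=\tau-\mathbb I\{\varepsilon_i\le1/k\}$. Call a window *tilted* if, for every $j$ in its middle block, the sums of $\zeta_i^k$ over its indices $i<j$ and over its indices $i\ge j$ both exceed $|e|k$.

We have $k\,\mathbb E\zeta_i^k\to-F'(0)$, so the partial sums divided by $k$ converge to a Brownian motion with drift. Hence there are $k_0$ and $\pi_0>0$ such that a window is tilted with probability at least $2\pi_0$ for all $k\ge k_0$.

Let $k_n=\lfloor\eta n^{1/3}\rfloor$, where $\eta\in(0,1)$ is a small constant. The constants below do not depend on $\eta$. Let $E_n$ be the event that:

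- for all $k_0\le k\le k_n$, at least a fraction $\pi_0$ of any $n^{1/4}$ or more consecutive windows is tilted;
- the bound of Lemma 4 holds for $\sum_i\zeta_i\Delta_i$, with $V_0=1$ and $r_n=n^{-1/3}$;
- $\|\varepsilon\|_n\ge c$, for a suitable fixed $c>0$.

Hoeffding's inequality, a union bound and Lemma 4 give $\mathbb P(E_n)\to1$.

Call a window *low* if $\hat\Delta_i\le1/k$ throughout it. In a low window, $\psi_i\ge\zeta_i^k$. If a window with $k\le k_n$ is both tilted and low, then:

(i) $\Lambda>k$, by (9);

(ii) its middle block contains no changepoint.

To see (ii), suppose that $j$ is such a changepoint. By (10), one of the sums of $\psi_iw_j(x_i)$ over the two parts of the window is nonpositive. Removing the weights changes that sum by at most $9C_0k^4/n\le9C_0\eta^3k$. This is less than $|e|k$ for small $\eta$, so the window cannot be tilted.

**Step 2: most windows are low.** Suppose that no positive constant makes (a) true on $E_n$ for all large $n$. Then, along a subsequence, there are data in $E_n$, tuning parameters and minimizers with $\delta_n:=n^{1/3}\|\hat\Delta\|_n\to0$. The rest of the argument is deterministic.

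If $2|e|\Lambda<\min(\tau,1-\tau)$, then (9) forces all residuals to vanish. This gives $\hat\Delta=\varepsilon$, which is impossible on $E_n$ for large $n$. So $\Lambda\ge c$. Choose

$$
k=\min\big\{\max(\lceil\Lambda\rceil,k_0),\,k_n\big\},\qquad\text{so that } k\le C\Lambda .
$$

Use $Q(\hat\beta)\le Q(\bar\beta)$ and $\rho_\tau(\varepsilon_i-t)\ge\rho_\tau(\varepsilon_i)-\zeta_it$, and apply Lemma 4 to $\hat\Delta/\max\{1,V(\hat\Delta)\}$. With (5), this gives

$$
\Lambda\{\ell(\hat\beta)-\ell^*\}\le\sum_i\zeta_i\hat\Delta_i\le C\sqrt{n\|\hat\Delta\|_n\{1+\ell(\hat\beta)\}} .
$$

Writing $t_n=\delta_nn^{2/3}/k^2$, we conclude that

$$
\ell(\hat\beta)\le\ell^*+C(t_n+\sqrt{t_n}),\qquad V(\hat\Delta)\le C(1+t_n). \tag{11}
$$

In a window that is not low, either $\hat\Delta_i>1/(2k)$ throughout, or $\hat\Delta$ has variation at least $1/(2k)$. There are at most $2n\|\hat\Delta\|_n^2+2kV(\hat\Delta)$ such windows. By (11), their proportion is at most $C(\delta_n^2+\delta_n+\eta^3)$.

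For small $\eta$ this is eventually less than $\pi_0$, so a tilted low window exists. By (i), $\Lambda>k$, which forces $k=k_n$. Hence $t_n\to0$. By (11) and Lemma 3, along a further subsequence $\hat\beta$ converges almost everywhere to some $\beta\in\mathcal S$.

**Step 3: blocks with the wrong slope.** By Theorem 2(a) and the uniform bound on $\mu_\beta$, the set $R=\{|\mu_\beta|\ge c_1\}$ has measure at least $c_1$, for some $c_1>0$ independent of $\eta$.

Identify each block with the interval of length $h=k_n^2/n$ that it covers. In the lower limit, the middle blocks of tilted windows occupy at least a fraction $\pi_0/3$ of every fixed interval. Approximating $R$ by finite unions of intervals gives the same statement for $R$. Windows that are not low have total length at most $C\eta^3+o(1)$.

Let $R_n$ be the set of points of $R$ whose block has no changepoint. By (ii), for small $\eta$ its measure is eventually at least $\pi_0c_1/6$.

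Let $v_n(x)$ be the sample variance of the numbers $f(x_i)-\varphi(x_i)^\top\hat\beta(x)$, as $i$ runs over the block containing $x$. At almost every $x$, the function $f$ is differentiable and $\hat\beta(x)\to\beta(x)$. Therefore $v_n(x)/h^2\to\mu_\beta(x)^2/12$, boundedly. For $x\in R_n$ those numbers equal $-\hat\Delta_i$, so

$$
\|\hat\Delta\|_n^2\ge\int_{R_n}v_n\ge h^2\Big(\frac{\pi_0c_1^3}{72}-o(1)\Big).
$$

Since $h\sim\eta^2n^{-1/3}$, this contradicts $\delta_n\to0$. ∎

## Appendix D. Proof of Theorem 4

**Part (a).** By (8), there are events of probability tending to one on which $\ell(\hat\beta)\le\ell^*+o(1)$ and $\|\hat\Delta\|_n=o(1)$, with deterministic error terms. By Lemma 3 and Theorem 2(b), every sequence of minimizers taken from these events has a subsequence that converges uniformly to a member of $\mathcal S$, with lengths tending to $\ell^*$.

This proves the first claim. Shortest paths have a common Lipschitz constant, so $\max_j|\hat\theta_j|\to0$. Since $\sum_j|\hat\theta_j|\to\ell^*>0$, the number of changepoints diverges.

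**Part (b).** We may add to these events the requirement that any $\lceil\sqrt n\rceil$ consecutive errors include one with $|\varepsilon_i|\ge c$. Suppose that convex fits occur on these events for infinitely many $n$. Pass to a subsequence along which $\hat\beta\to\beta\in\mathcal S$ uniformly.

Choose an interior point $x_0$ at which $f$ is differentiable and $\mu_\beta(x_0)\ne0$. By convexity and uniform convergence, $n(\hat f_i-\hat f_{i-1})$ is arbitrarily close to $f'(x_0)$ when $n$ is large and $x_i$ lies in a small fixed neighborhood of $x_0$. On such a neighborhood,

$$
n\,\varphi(x_i)^\top\hat\theta_i=n(\hat f_i-\hat f_{i-1})-n\{\varphi(x_i)-\varphi(x_{i-1})\}^\top\hat\beta_{i-1}
$$

is close to $\mu_\beta(x_0)$. All these indices are therefore changepoints of the same direction.

Applying (10) with $(j,l)=(i,i+1)$ and with $(j,l)=(i+1,i)$ gives $\psi_i=0$. Hence $\varepsilon_i=\hat\Delta_i=o(1)$ uniformly on a smaller neighborhood, a contradiction. ∎

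## Appendix E. Proof of Theorem 5

Replacing $(Y,\tau)$ by $(-Y,1-\tau)$ if necessary, assume that $\mu_0>0$. We work on events of probability tending to one. Write

$$
\hat\Delta_i-\hat\Delta_{i-1}=\varphi(x_i)^\top\hat\theta_i-\frac{d_i}n,\qquad d_i=n\int_{x_{i-1}}^{x_i}\big(f'-\varphi'^\top\hat\beta_{i-1}\big).
$$

By Theorem 4(a), there is a deterministic sequence $\epsilon_n\to0$ with $|\hat\Delta_i|\le\epsilon_n$ and $|d_i-\mu_{\beta^\circ}(x_i)|\le\epsilon_n$ for all $i$. Fix an interval $J$ centered at $x_0$, so short that:

- $\mu_0/2\le d_i\le2\mu_0$ on $J$;
- $1/2\le w_j\le2$ on $J$ for every changepoint in $J$;
- $F'$ lies between two positive constants on $[-2\mu_0|J|,2\mu_0|J|]$.

Let $J'$ be the middle third of $J$.

**Step 1: all changepoints in $J'$ are upward.** Each outer third of $J$ contains an upward changepoint, since otherwise $\hat\Delta$ would fall there by a fixed amount. Suppose that $j$ is a downward changepoint in $J'$, and let $j^-<j<j^+$ be the nearest upward ones.

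We have $u_{j^\pm}^\top\gamma(x_j)>0$ and $u_j^\top\gamma(x_j)\le-\kappa$. Hence $1-u_{j^\pm}^\top u_j\ge\kappa^2/2$, and (10) gives

$$
\sum_{j^-\le i<j}\psi_iw_{j^-}(x_i)\ge c\Lambda,\qquad \sum_{j\le i<j^+}\psi_iw_{j^+}(x_i)\le-c\Lambda. \tag{12}
$$

On $j^-\le i<j^+$, the sequence $\hat\Delta$ falls by at least $\mu_0/(2n)$ at each step. If $\hat\Delta_j\ge0$, it follows that

$$
\psi_i\le\tau-\mathbb I\{\varepsilon_i<\mu_0(j-i)/(2n)\}\qquad\text{for } j^-\le i<j .
$$

Apply Hoeffding's inequality to the right side, with a union bound over $j$ and all intervals. Any $m$ consecutive terms then sum to at most

$$
C\sqrt{m\log n}-cm^2/n\le Cn^{1/3}(\log n)^{2/3}.
$$

For positive weights, $\sum_i\psi_iw_i=\int_0^\infty\sum_{i:\,w_i>t}\psi_i\,dt$. The number of intervals making up $\{i:w_i>t\}$ integrates to at most the maximum of $w$ plus its variation. So the first sum in (12) is also at most $Cn^{1/3}(\log n)^{2/3}$, which contradicts $\Lambda\ge n^{1/3}\log n$. If $\hat\Delta_j<0$, the same argument with signs reversed contradicts the second inequality in (12).

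**Step 2: removing the weights.** We have

$$
\tau-\mathbb I\{\varepsilon_i\le\epsilon_n\}\le\psi_i\le\tau-\mathbb I\{\varepsilon_i<-\epsilon_n\}.
$$

By Hoeffding's inequality, every sum of at most $m$ consecutive $\psi_i$ is bounded in absolute value by $C(\epsilon_nm+\sqrt{m\log n})$. For upward $j$ and $m=|l-j|$, summation by parts in (10) now gives, uniformly,

$$
\sum_{j\le i<l}\psi_i\ge-\frac{Cm}n\big(\epsilon_nm+\sqrt{m\log n}\big)\ge-o(1)\Big(n^{1/3}+\frac{m^2}n\Big). \tag{13}
$$

**Step 3: switching.** We adapt Groeneboom's switching argument for monotone estimators [15]. Fix $v\in\mathbb R$ and let $i_0=\lceil nx_0\rceil$. Define $b_{i_0}=vn^{-1/3}$ and $b_i-b_{i-1}=-d_i/n$.

By step 1, $\hat\Delta_i-b_i$ is nondecreasing on $J'$ and changes only at changepoints. It is negative at the left end of $J'$ and positive at the right end. Let $j$ be the first index in $J'$ at which it is positive, and put $T_n=(j-i_0)n^{-2/3}$. Then $j$ is an upward changepoint, and

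$$
n^{1/3}\hat\Delta_{i_0}>v\iff T_n\le0 .
$$

Let $\chi_i=\tau-\mathbb I\{\varepsilon_i\le b_i\}$. Within $J'$ we have $\psi_i\le\chi_i$ for $i\ge j$ and $\psi_i\ge\chi_i$ for $i<j$. For $x_l\in J'$ and $t=(l-i_0)n^{-2/3}$, define $M_n(t)=n^{-1/3}\sum_{i_0\le i<l}\chi_i$, and interpolate linearly. By (13), at these points $t$,

$$
M_n(T_n)\le M_n(t)+o(1)\{1+(t-T_n)^2\}. \tag{14}
$$

For bounded $t$ we have $n^{1/3}b_l=v-\mu_0t+o(1)$, with a deterministic error bound. Since $\chi_i$ is monotone in $b_i$, the process $M_n$ lies between two partial sum processes of independent variables whose difference is $o_P(1)$ on compact sets. The functional central limit theorem gives weak convergence, uniformly on compact sets:

$$
M_n(t)\Rightarrow F'(0)\Big\{\sigma W(t)+\frac{\mu_0t^2}2-vt\Big\},\qquad \sigma^2=\frac{\tau(1-\tau)}{F'(0)^2}.
$$

On all of $J'$, replacing $b_l$ by $n^{-1/3}(v-\mu_0t/2)$ bounds $M_n$ from below. The resulting process has independent increments, mean at least $2ct^2-C$ and variance at most $C|t|$. Kolmogorov's inequality on dyadic ranges of $t$ gives $M_n(t)\ge ct^2-O_P(1)$ uniformly.

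Taking $t=0$ in (14) now shows that $T_n=O_P(1)$. The minimizers of $M_n$ are also $O_P(1)$, so (14) gives $M_n(T_n)\le\inf M_n+o_P(1)$.

By the argmax theorem [16, Theorem 2.7], tight approximate minimizers of processes that converge in this way converge in law to the almost surely unique minimizer of the limit. By stationarity of increments and Brownian scaling, that minimizer is distributed as $v/\mu_0+(2\sigma/\mu_0)^{2/3}\mathbb Z$. Therefore

$$
\mathbb P\big(n^{1/3}\hat\Delta_{i_0}>v\big)\to\mathbb P\big((4\sigma^2\mu_0)^{1/3}\mathbb Z>v\big).
$$

Finally, $f(x_{i_0})-f(x_0)=O(1/n)$. ∎

## References

[1] M. Maciak, Quantile LASSO with changepoints in panel data models applied to option pricing, arXiv:1909.10271.

[2] J. Qian, L. Su, Shrinkage estimation of regression models with multiple structural changes, *Econometric Theory* 32 (2016).

[3] G. Ciuperca, M. Maciak, Change-point detection in a linear model by adaptive fused quantile method, arXiv:1901.09607.

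[4] E. Mammen, S. van de Geer, Locally adaptive regression splines, *Annals of Statistics* 25 (1997).

[5] D. Ghoshal, S. Chatterjee, An exact pointwise characterization for total variation denoising in quantile regression, arXiv:2605.01237.

[6] D. Ghoshal, S. Goswami, S. Chatterjee, Limit distribution theory for univariate total variation denoising, arXiv:2612.47023.

[7] T. Nir, A. M. Bruckstein, On over-parameterized model based TV-denoising, *International Symposium on Signals, Circuits and Systems* (2007).

[8] P. Rajmic, M. Novosadová, M. Daňková, Piecewise-polynomial signal segmentation using convex optimization, *Kybernetika* 53 (2017).

[9] S. Shem-Tov, G. Rosman, G. Adiv, R. Kimmel, A. M. Bruckstein, On globally optimal local modeling: from moving least squares to over-parametrization, in *Innovations for Shape Analysis*, Springer, 2013.

[10] R. Giryes, M. Elad, A. M. Bruckstein, Sparsity based methods for overparameterized variational problems, arXiv:1405.4969.

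[11] D. Jackson, Note on a class of polynomials of approximation, *Transactions of the American Mathematical Society* 22 (1921).

[12] O. H. Madrid Padilla, S. Chatterjee, Risk bounds for quantile trend filtering, arXiv:2007.07472.

[13] A. W. van der Vaart, J. A. Wellner, *Weak Convergence and Empirical Processes*, Springer, 1996.

[14] M. J. Wainwright, *High-Dimensional Statistics: A Non-Asymptotic Viewpoint*, Cambridge University Press, 2019.

[15] P. Groeneboom, Estimating a monotone density, in *Proceedings of the Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer*, Vol. II, 1985.

[16] J. Kim, D. Pollard, Cube root asymptotics, *Annals of Statistics* 18 (1990).
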